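# Verifying Model Aggregation by Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a partition of a factored Markov decision process can look homogeneous at random states and yet be badly inhomogeneous somewhere. We show that it cannot, if the network has no synchronous arcs and the blocks are conjunctions of any length. When each fluent has at most $d$ parents, the worst discrepancy within a block, in squared Hellinger distance, is $O(2^d)$ times the average one. The factor is optimal and does not depend on the number of fluents or blocks. For total variation and decision-tree partitions, an average of $\alpha$ gives a worst case of $O(2^d\alpha\log(e/\alpha))$, and no linear bound holds. We also show that exact homogeneity is in P in this setting, although stability of a single pair of blocks is coNP-complete. Finally, the best polynomial-time approximation factor for the worst squared Hellinger discrepancy is $\Theta(2^d/d)$, unless P = NP.

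## Introduction

A Markov decision process (MDP) described by $n$ Boolean fluents has $2^n$ states, far too many for a planner to list. Model aggregation groups the states into a few blocks and plans over the blocks (Dean & Givan 1997; Dean, Givan, & Leach 1997). Its guarantees require *homogeneity*: under each action, any two states of a block must have nearly the same distribution over next blocks.

Homogeneity is a statement about exponentially many pairs of states. Goldsmith and Sloan (2000) proved that testing it to a given tolerance is $\mathrm{coNP}^{\mathrm{PP}}$-hard. They also found a polynomial-time case, in which the fluents are updated independently from boundedly many parents and every block mentions boundedly many fluents. The last condition is severe. It excludes, for example, the decision trees of unbounded depth used in structured dynamic programming (Boutilier, Dearden, & Goldszmidt 2000).

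They remark in passing that outside knowledge might sometimes let sampling take the place of the test. The difficulty is that a sample will miss an exponentially small set of bad states. So we ask: *are there natural partitions in which bad states cannot hide?*

There are. We keep the networks of the polynomial-time case, and let the blocks be conjunctions of any length. An MDP may then still have very rare states that behave very differently from the rest. But those states force a visible discrepancy between typical states, possibly in their transitions to quite different blocks. The reason is that the conjunctions form a partition, a fact that is lost when blocks are compared one pair at a time.

Our main result is the resulting comparison of worst and average case (Theorem 5). It gives a sampling test whose number of samples does not depend on $n$. The same method gives an exact test in polynomial time (Theorem 4), upper and lower bounds for total variation (Theorems 7 and 8), and an approximation algorithm whose factor is optimal up to a constant (Theorem 9).

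## Definitions

### 2TBNs

The state space is $\{0,1\}^n$. Transitions are given by a two-phase temporal Bayes network (2TBN) *without synchronous arcs*, except where we say otherwise. Thus action $a$ takes state $s$ to a state drawn from a product distribution $p(s,a)$. Its $i$th factor $p_i(s,a)$ is given by a decision tree on $s$ with rational probabilities at the leaves.

We write $d\ge 1$ for a bound on the depth of these trees. A table on $d$ parents is a special case. The conjunction of literals leading to a leaf is a *context*. No tree in this paper tests a fluent twice on one path.

We consider only transitions. The corresponding condition on rewards is easy to check when they too are given by decision trees.

### Conjunctive Partitions

A partition $\Pi$ is *conjunctive* if it is given as a list of $k$ conjunctions of literals. A block $B$ fixes a set $F(B)$ of fluents, and gives $i\in F(B)$ the value $B_i$. Under a product distribution $p$ it has probability
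$$p(B)=\prod_{i\in F(B)}p_i(B_i).$$
We write $\mathbf E_p$ and $\Pr_p$ for expectation and probability over a block drawn in this way.

The leaves of a decision tree form a conjunctive partition, called a *tree partition*. Not every conjunctive partition is of this kind: in $\{000,\ 111,\ 01{*},\ {*}01,\ 1{*}0\}$, no fluent is fixed by all blocks.

### Measuring Inhomogeneity

For distributions $P,Q$ on a finite set, the total variation distance and the squared Hellinger distance are
$$V=\tfrac12\sum_x|P(x)-Q(x)|,\qquad H=\tfrac12\sum_x\Big(\sqrt{P(x)}-\sqrt{Q(x)}\Big)^2=1-\sum_x\sqrt{P(x)Q(x)}.$$
Both $V$ and $\sqrt H$ are metrics. We have $H\le V$ and $\|P-Q\|_\infty\le V\le\sqrt{2H}$. For product distributions $p,q$, we write $V_\Pi(p,q)$ and $H_\Pi(p,q)$ for the distances between the distributions they induce on blocks.

Fix a block $A$ and an action $a$, and abbreviate $p(s,a)$ to $p(s)$. The *defect* is
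$$\Delta_H=\max_{s,s'\in A}H_\Pi(p(s),p(s')).$$
Define $\Delta_V$ and $\Delta_\infty$ likewise from the other two distances. The defect of $\Pi$ is the maximum over $A$ and $a$.

Block $A$ is *$\varepsilon$-stable* with respect to $B$ if, for each action, $p(s)(B)$ varies by at most $\varepsilon$ over $s\in A$. The partition is *$\varepsilon$-homogeneous* if this holds for all pairs of blocks, that is, if $\Delta_\infty\le\varepsilon$. A bound on $\Delta_V$ is stronger, and is the appropriate hypothesis for performance guarantees (Even-Dar & Mansour 2003).

For a distribution $\mu$ on $A$, the *average defect* is
$$\alpha_H=\mathbf E\,H_\Pi(p(s),p(s')),$$
where $s,s'$ are drawn independently from $\mu$. Define $\alpha_V$ and $\alpha_\infty$ likewise. We say that $\mu$ has *coverage* $\theta$ if each context of action $a$ that is consistent with $A$ has probability at least $\theta$. The uniform distribution on $A$ has coverage $2^{-d}$. In general $\mu$ may be arbitrarily correlated and may omit almost every state.

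### Relevant Results

We use the following published results. For a finite martingale $M_0=0,M_1,\dots,M_T$, put $S(M)=(\sum_t(M_t-M_{t-1})^2)^{1/2}$.

- There is an absolute constant $C_0$ such that $\Pr[S(M)>\lambda]\le C_0\mathbf E|M_T|/\lambda$ for all $\lambda>0$ (Burkholder 1966), and $\mathbf E|M_T|\le C_0\mathbf E\,S(M)$ (Davis 1970).
- The maximum of a positive semidefinite quadratic form over $\{\pm1\}^N$ is at least $2/\pi$ times its semidefinite relaxation (Nesterov 1998). It can therefore be approximated within a factor of 2 in polynomial time.
- There is $c>0$ such that, for all sufficiently large $d$, it is NP-hard to approximate within a factor $c2^d/d$ the largest simultaneously satisfiable fraction of a given set of $d$-ary Boolean constraints (Chan 2016).

## Hardness of Pairwise Stability Testing

We first observe that conjunctive blocks do not make the usual tests easy.

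**Proposition 1** *For conjunctive partitions, it is coNP-complete to decide whether one given block is 0-stable with respect to another. For each fixed rational $0<\varepsilon<1$, deciding $\varepsilon$-homogeneity is also coNP-complete. Both statements hold for tree partitions with $d=3$.*

**Proof.** Block probabilities are computable in polynomial time, so both problems are in coNP.

Let $\phi(x)$ be a 3CNF formula with $m$ clauses that is not a tautology, and choose $t$ with $2^{-t}\le\varepsilon$. The fluents are the variables $x$, together with $c_1,\dots,c_m$ and $y_1,\dots,y_t$. The only action sets $c_j$ to the value of clause $j$ at the old $x$, and sets all other fluents by fair coins. The partition tree tests $c_1,c_2,\dots$ until it finds one false, and then tests all the $y_i$. Let $B^*$ be the leaf at which all $c_j$ are true.

The fluents $x$ are free in every block. If $\phi$ is satisfiable, the probability of entering $B^*$ takes both values 0 and 1 on each block. If not, that probability is always 0, and every other block is entered with probability at most $2^{-t}$. □

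**Remark:** Take $\phi=x_1\wedge\dots\wedge x_m$, so that $d=1$. Then $\Delta_\infty=1$, while $\alpha_\infty\le2^{-t}+2^{1-m}$ under the uniform distribution. So checking the inequalities that define $\varepsilon$-homogeneity on a sample of states is unsound. We will have to measure something else on the sample.

## An Easy Test for Exact Homogeneity

The next lemma is where we use the fact that the conjunctions form a partition.

**Lemma 2** *Let $\Pi$ be conjunctive and $p$ a product distribution. If each $w_i:\{0,1\}\to[0,\infty)$ has mean at most 1 under $p_i$, then*
$$\mathbf E_p\prod_{i\in F(B)}w_i(B_i)\le1 .$$

**Proof.** Choose distributions $r_i$ on $\{0,1\}$ with $r_i\ge p_iw_i$ pointwise. The left side is at most $\sum_B r(B)=1$. □

For product distributions $p,q$, put
$$h_i=H(p_i,q_i),\qquad h(B)=\sum_{i\in F(B)}h_i,\qquad K(p,q)=\mathbf E_p\min(1,h(B)).$$
The expectation in $K$ is over $p$ alone. Once $p$ is fixed, $K$ is an increasing function of the individual discrepancies $h_i$.

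**Lemma 3** *For every conjunctive partition and all product distributions $p,q$,*
$$\tfrac17K(p,q)\le H_\Pi(p,q)\le37K(p,q).$$

**Proof.** By continuity we may assume that $p$ and $q$ have full support. Write $H$ and $K$ for the two quantities.

*Lower bound.* Let $m$ be the product distribution with factors $m_i=\sqrt{p_iq_i}/(1-h_i)$, and let $Z(B)=\prod_{i\in F(B)}(1-h_i)$. Then $\sqrt{p(B)q(B)}=m(B)Z(B)$. Since $\sum_Bm(B)=1$,
$$H=\sum_Bm(B)(1-Z(B)).$$
Also,
$$p(B)\le p(B)+q(B)\le2m(B)+\Big(\sqrt{p(B)}-\sqrt{q(B)}\Big)^2 .$$
Multiplying by $1-Z(B)\in[0,1]$ and summing gives $\mathbf E_p(1-Z)\le4H$. Finally,
$$1-Z(B)\ge1-e^{-h(B)}\ge(1-1/e)\min(1,h(B)),$$
and $4/(1-1/e)<7$.

*Upper bound.* Put $u_i=\sqrt{q_i/p_i}$ and $U(B)=\prod_{i\in F(B)}u_i(B_i)$, so that $H=\mathbf E_p(1-U)$. Under $p_i$,
$$\mathbf E\,u_i=1-h_i,\qquad \mathbf E(u_i-1)^2=2h_i. \tag{1}$$
Call $B$ *bad* if $u_i(B_i)<1/2$ for some $i\in F(B)$.

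By (1), $\Pr[u_i<1/2]\le8h_i$. So Lemma 2 applies to the weights $(1+\mathbf 1[u_i<1/2])e^{-8h_i}$. With $Y=e^{-8h(B)}$, it gives $\mathbf E_p[(1+\mathbf 1_{\rm bad})Y]\le1$. Hence
$$\Pr\nolimits_p[\text{bad}]\le\mathbf E_p[\mathbf 1_{\rm bad}Y]+\mathbf E_p(1-Y)\le2\mathbf E_p(1-Y)\le16K .$$

Next let $w_i=1/u_i$ where $u_i\ge1/2$, and $w_i=0$ elsewhere. The identity $1/u=2-u+(u-1)^2/u$ shows that $w_i\le2-u_i+2(u_i-1)^2$. By (1), $\mathbf E\,w_i\le1+5h_i$. Put $W=\prod_{i\in F(B)}w_i(B_i)$ and $R=e^{-5h(B)}$. Lemma 2 gives $\mathbf E_p[WR]\le1$.

If $B$ is not bad, then $W=1/U$, so $U+WR\ge2\sqrt R$. Consequently every block, bad or not, satisfies
$$1-U\le(WR-1)+2(1-\sqrt R)+2\cdot\mathbf 1_{\rm bad}.$$
The three terms have expectations at most $0$, $5K$ and $32K$. □

We define the problem CONJUNCTIVE HOMOGENEITY as follows.

*Instance:* A 2TBN without synchronous arcs, and a conjunctive partition.

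*Question:* Is the partition 0-homogeneous?

**Theorem 4** CONJUNCTIVE HOMOGENEITY *is in P, with no bound on $d$ or on the length of the conjunctions.*

**Proof.** For each block $A$ and action, choose any $s_0\in A$. Let $I$ be the union of the sets $F(B)$ over the blocks $B$ entered from $s_0$ with positive probability. By Lemma 3, $H_\Pi(p(s_0),p(s))=0$ exactly when $p_i(s)=p_i(s_0)$ for all $i\in I$. So it is necessary and sufficient that, for each $i\in I$, all leaves of the tree for $p_i$ that are consistent with $A$ carry the same distribution. □

Thus all pairs of blocks together are easier to test than one pair, unless P = NP.

## Testing by Sampling

**Theorem 5** *For every conjunctive partition, block and action, and every distribution of coverage $\theta$ on the block,*
$$\alpha_H\le\Delta_H\le\frac{1036}{\theta}\,\alpha_H .$$
*In particular, $\Delta_H=O(2^d\alpha_H)$ under the uniform distribution.*

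**Proof.** The first inequality is immediate. For the second, fix $s\in A$ and draw $s'$ from $\mu$. Put $q=p(s)$, $r=p(s')$ and $J=\{i:r_i=q_i\}$. Fluent $i$ lies in $J$ whenever $s'$ reaches the same leaf of its tree as $s$. Hence $\Pr[i\in J]\ge\theta$.

Let $p$ be any product distribution and $h_i=H(p_i,q_i)$. For a block with $h(B)>0$, let $\lambda\in[0,1]$ be the fraction of $h(B)$ contributed by fluents in $J$. Then $\mathbf E\lambda\ge\theta$, and
$$\min\Big(1,\sum_{i\in F(B)}H(p_i,r_i)\Big)\ge\min(1,\lambda h(B))\ge\lambda\min(1,h(B)).$$
Averaging over $s'$ and over $B$ gives
$$\mathbf E_{s'}K(p,r)\ge\theta K(p,q). \tag{2}$$

Now take $p=p(s_0)$ for any $s_0\in A$. By (2) and both halves of Lemma 3,
$$H_\Pi(p(s_0),p(s))\le\frac{259}{\theta}\,\mathbf E_{s'}H_\Pi(p(s_0),p(s')).$$
Since $\sqrt H$ is a metric, $\Delta_H\le4\max_sH_\Pi(p(s_0),p(s))$. Combine these inequalities and average over $s_0$ drawn from $\mu$. □

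**Remark:** The factor $2^d$ is needed. Partition by one fluent whose next value is the conjunction of $d$ others. Then $\Delta_H=1$ and $\alpha_H\le2^{1-d}$.

Both structural hypotheses are needed as well. Let $c_j$ copy $x_j$ for $j\le m$, and take as blocks $c_1\wedge\dots\wedge c_m$ and its complement. Alternatively, use synchronous arcs to set $c_1'=x_1$ and $c_j'=c_{j-1}'\wedge x_j$, and partition by $c_m$. In both cases each fluent has at most two parents, yet $\Delta_H=1$ and $\alpha_H\le2^{1-m}$.

The next test needs only a simulator. It uses neither the probabilities nor the graph of the network.

**Corollary 6** *Let $\Pi$ be a conjunctive partition with $k$ blocks, and fix a block and an action. Given samples from a distribution of coverage $\theta$ on the block, there is a test that simulates $O(k/(\theta^2\varepsilon^4))$ transitions and, with probability at least $2/3$,*

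1. *rejects if $\Delta_V>\varepsilon$, and in particular if $\Delta_\infty>\varepsilon$;*
2. *accepts if $\alpha_H\le\theta\varepsilon^2/40000$.*

**Proof.** Put $\lambda=\theta\varepsilon^2/2072$. In the first case $\Delta_H>\varepsilon^2/2$, so $\alpha_H>\lambda$ by Theorem 5. In the second case $\alpha_H\le\lambda/16$.

Draw $s,s'$ and simulate $N=\lceil32k/\lambda\rceil$ transitions from each. Let $X$ be the squared Hellinger distance between the two empirical distributions on blocks. An empirical distribution $\hat P$ of $N$ samples from $P$ satisfies
$$\mathbf E\,H(\hat P,P)\le\tfrac12\sum_{B:P(B)>0}\frac{\mathbf E(\hat P(B)-P(B))^2}{P(B)}\le\frac k{2N}.$$
By the triangle inequality in $L^2$,
$$\big|\sqrt{\mathbf EX}-\sqrt{\alpha_H}\big|\le\sqrt{2k/N}\le\sqrt\lambda/4 .$$
So $\mathbf EX\ge9\lambda/16$ in the first case and $\mathbf EX\le\lambda/4$ in the second. Since $X\in[0,1]$, its variance is at most its mean. By Chebyshev's inequality, the average of $O(1/\lambda)$ independent copies separates the cases. □

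Repetition and a union bound extend the test to all blocks and actions.

## Sampling in Total Variation

Theorem 5 implies $\Delta_V=O(\sqrt{\alpha_V/\theta})$ for all conjunctive partitions. For trees, the dependence on $\alpha_V$ is almost linear. Put $\psi(x)=x\ln(e/x)$, with $\psi(0)=0$. On $[0,1]$ this function is increasing and concave, and $\psi(x)\ge x$.

**Theorem 7** *There is an absolute constant $C$ such that, for every tree partition, block and action, and every distribution of coverage $\theta$ on the block,*
$$\Delta_V\le\frac C\theta\,\psi(\alpha_V).$$

**Proof.** Let $p,r$ be product distributions, with $p$ of full support. Write $V=V_\Pi(p,r)$, $K=K(p,r)$ and $h_i=H(p_i,r_i)$. Put
$$\xi_i=\frac{r_i}{p_i}-1,\qquad S_r(B)=\Big(\sum_{i\in F(B)}\xi_i(B_i)^2\Big)^{1/2},\qquad\Phi(r)=\mathbf E_p\min(1,S_r).$$
We first prove that, for absolute constants $C_1$ and $C_2$,
$$\Phi(r)\le C_1\psi(V)\qquad\text{and}\qquad V\le C_2(\Phi(r)+K). \tag{3}$$

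Walk down the partition tree, drawing each tested fluent from $p$. A subscript $t$ will refer to the $t$th fluent tested, and such terms are zero once a leaf is reached. The products $L_t=\prod_{j\le t}(1+\xi_j)$ form a martingale with final value $L=r(B)/p(B)$. We have $\mathbf E|L-1|=2V$ and $\mathbf E(1-L)_+=V$.

*First inequality.* By Doob's maximal inequality, $\Pr[\min_tL_t<1/2]\le4V$. Outside this event $|L_t-L_{t-1}|\ge|\xi_t|/2$ for all $t$, so $S(L-1)\ge S_r/2$. Burkholder's inequality gives, for $0<\lambda\le1$,
$$\Pr[S_r>\lambda]\le4V+4C_0V/\lambda\le C_1V/\lambda,$$
where $C_1=4+4C_0$. Therefore
$$\Phi(r)\le C_1\int_0^1\min(1,V/\lambda)\,d\lambda=C_1\psi(V).$$

*Second inequality.* Let $\zeta_i=\min(\xi_i,1)$ and $b_i=\mathbf E(\xi_i-1)_+$, so that $\zeta_i+b_i$ has mean zero. Since $(u^2-2)_+\le2(u-1)^2$, equation (1) gives $b_i\le4h_i$.

Stop the walk at the first time $\tau$ at which $\sum_{t\le\tau}\xi_t^2>1/4$, or $\sum_{t\le\tau}h_t>1$, or a leaf is reached. Let $N=\sum_{t\le\tau}(\zeta_t+b_t)$. Since $|\zeta_t|\le\min(1,|\xi_t|)$ and $h_t\le1$, the square function of this stopped martingale is at most
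$$\Big(\sum_{t\le\tau}\zeta_t^2\Big)^{1/2}+\sum_{t\le\tau}b_t\le2\min(1,S_r)+8\min(1,h(B)).$$
Davis's inequality gives $\mathbf E|N|\le C_0(2\Phi(r)+8K)$.

The event $G=\{S_r\le1/2,\ h(B)\le1\}$ fails with probability at most $2\Phi(r)+K$. On $G$ the walk reaches its leaf and all $|\xi_t|\le1/2$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get on $G$
$$1-L\le-\ln L\le-\sum_t\xi_t+S_r^2\le|N|+4h(B)+S_r .$$
Thus $V\le\Pr[G^c]+\mathbf E|N|+4K+\Phi(r)$, which proves (3).

*Averaging.* Take $q=p(s)$, $r=p(s')$ and $J$ as in Theorem 5. For a block with $S_q(B)>0$, let $\lambda$ be the fraction of $S_q(B)^2$ contributed by $J$. Then $S_r\ge\sqrt\lambda\,S_q\ge\lambda S_q$, and so $\mathbf E_{s'}\Phi(r)\ge\theta\Phi(q)$. Lemma 3 gives $K(p,r)\le7V_\Pi(p,r)$. By (2), (3) and Jensen's inequality,
$$V_\Pi(p,q)\le\frac{C_2}{\theta}\,\mathbf E_{s'}\big[\Phi(r)+K(p,r)\big]\le\frac{C_2(C_1+7)}{\theta}\,\psi\big(\mathbf E_{s'}V_\Pi(p,r)\big).$$
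By continuity, the inequality between the outer terms holds for every $p$. Put $p=p(s_0)$, use $\Delta_V\le2\max_sV_\Pi(p(s_0),p(s))$, and average over $s_0$ with Jensen's inequality once more. □

The logarithm cannot be replaced by a constant, even when each fluent has one parent. The proof uses an idea from the calculus of variations: a homogeneous function that is convex in each coordinate lies above a linear function (Kirchheim & Kristensen 2016). We prove the case that we need.

**Theorem 8** *For every $C>0$ there are a 2TBN with $d=1$ and a tree partition such that $\Delta_V>C\alpha_V$ under the uniform distribution on each block.*

**Proof.** Fix an integer $m>C^2$. Consider finite binary trees whose internal nodes $v$ carry an index $j_v\le m$ and a real number $c_v$. Walk down such a tree using fair signs $y_v$, and let $M=\sum_vc_vy_ve_{j_v}\in\mathbf R^m$, summed along the path. We claim that some tree satisfies
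$$\mathbf E\Big|\sum_jM_j\Big|>C\,\mathbf E\|M\|_2 . \tag{4}$$

Suppose not. Put $f(x)=C\|x\|_2-|\sum_jx_j|$ and $g(x)=\inf\mathbf Ef(x+M)$, the infimum being over all trees. Then $g\le f$ and $g(0)=0$. Rescaling the labels gives $g(\lambda x)=|\lambda|g(x)$ for $\lambda\ne0$. Joining two trees under a new root gives
$$g(x)\le\tfrac12g(x+ce_j)+\tfrac12g(x-ce_j).$$
A value $-\infty$ would propagate to the origin in $m$ steps, so $g$ is finite. On each line parallel to an axis, $g$ is midpoint convex and bounded above by $C\|x\|_2$. It is therefore convex on that line, with slopes in $[-C,C]$. In particular $g$ is Lipschitz.

We show by induction on the dimension that any Lipschitz, positively homogeneous $g$ that is convex in each coordinate lies above a linear function. Dimension zero is trivial. Write $x=(t,x')$. The function $t\mapsto g(t,x')-t\,g(1,0)$ is convex. It is bounded for $t\ge0$, where it equals $g(t,x')-g(t,0)$. So it is nonincreasing on $\mathbf R$ and has a finite limit $G(x')$ as $t\to\infty$. Thus $g(t,x')\ge t\,g(1,0)+G(x')$. The function $G$ inherits all three properties, which completes the induction.

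Our $g$ is even and lies above a linear function, so $g\ge0$. But $g(1,\dots,1)\le C\sqrt m-m<0$. This contradiction proves (4). By a small perturbation we may take the $c_v$ rational.

Now use $\pm1$-valued fluents $z_1,\dots,z_m$ and $y_v$. The only action sets the $z_j$ by fair coins and gives $y_v$ the mean $\eta c_vz_{j_v}$, for a small rational $\eta>0$. The partition tree tests $y_v$ at node $v$, so $z$ is free in every block. A leaf at depth $\ell$ is entered with probability $2^{-\ell}(1+\eta\langle z,M\rangle+O(\eta^2))$. Hence
$$V_\Pi(p(z),p(z'))=\tfrac\eta2\,\mathbf E|\langle z-z',M\rangle|+O(\eta^2).$$
Taking $z=-z'=(1,\dots,1)$ gives $\Delta_V\ge\eta\,\mathbf E|\sum_jM_j|-O(\eta^2)$. For uniform $z,z'$, Cauchy–Schwarz gives $\alpha_V\le\eta\,\mathbf E\|M\|_2+O(\eta^2)$. The theorem follows from (4) when $\eta$ is small. □

## The Complexity of Approximating the Defect

Sampling estimates $\Delta_H$ within a factor $O(2^d)$. An algorithm that reads the network can save a further factor of order $d$, and no more unless P = NP.

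**Theorem 9** *The defect $\Delta_H$ of a conjunctive partition can be approximated within a factor $O(2^d/d)$ in deterministic polynomial time. There is $c'>0$ such that, for all sufficiently large $d$, approximating $\Delta_H$ or $\Delta_V$ within $c'2^d/d$ is NP-hard, even for tree partitions.*

**Proof.** *Hardness.* Let $\phi_1(x),\dots,\phi_m(x)$ be constraints of arity $d-1$, and let $\nu$ be the largest simultaneously satisfiable fraction. Add a fluent $z$, and fluents $y_j$ with next value $z\wedge\phi_j(x)$. Add fluents $o_1,\dots,o_{m-1}$, where $o_j$ becomes true with probability $1/(m-j+1)$. The fluents $x,z$ are set by fair coins.

The partition tree finds the first true $o_j$, taking $j=m$ if there is none, and then tests $y_j$. The index $j$ is uniform. So for two states, both $H_\Pi$ and $V_\Pi$ equal the fraction of $j$ on which their values of $z\wedge\phi_j(x)$ differ. This fraction is at most $2\nu$, and flipping $z$ at an optimal $x$ attains $\nu$. Chan's theorem now applies.

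*Algorithm.* Fix a block $A$, an action and $s_0\in A$, and put $p=p(s_0)$. By Lemma 3 and the triangle inequality, $\Delta_H$ is within a constant factor of
$$D=\max_{s\in A}\sum_Bp(B)\min(1,h(B,s)),\qquad h(B,s)=\sum_{c\in\mathcal C_B}w_c\mathbf 1[s\text{ satisfies }c].$$
Here $\mathcal C_B$ lists the contexts consistent with $A$ of the fluents $i\in F(B)$, with the literals of $A$ deleted. The weight $w_c$ is $H(p_i,q_i)$, where $q_i$ is the distribution at that leaf. At the cost of a factor 2 we replace $w_c$ by the rational number
$$\frac14\sum_{b}\frac{(p_i(b)-q_i(b))^2}{p_i(b)+q_i(b)},$$
with $0/0$ read as $0$.

Pad each context to exactly $d$ literals, using positive literals on new variables. This does not change $D$. Write assignments as $s\in\{\pm1\}^N$ and contexts as $c\in\{0,\pm1\}^N$, so that $s$ satisfies $c$ exactly when $\langle c,s\rangle=d$. Call two contexts *near* if they share at least $3d/4$ literals.

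For each $B$, go through $\mathcal C_B$ in a fixed order and assign reduced weights
$$\tilde w_c=\max\Big(0,\ \min\Big(w_c,\ \ 1-\!\!\sum_{c'<c,\ c'\text{ near }c}\!\!\tilde w_{c'},\ \ d-\sum_{c'<c}\tilde w_{c'}\Big)\Big).$$
Their total is at most $d$. Define
$$Q_B(s)=\sum_{c\in\mathcal C_B}\tilde w_c\Big(1+\frac{\langle c,s\rangle^2}{d}\Big),\qquad Q=\sum_Bp(B)Q_B .$$
The function $Q$ is a nonnegative constant plus a positive semidefinite form, so we can approximate its maximum within a factor of 2. It remains to prove
$$\frac d4\,D\le\max_sQ(s)\le150\cdot2^dD. \tag{5}$$

For the left inequality we show that $Q_B(s)\ge\frac d4\min(1,h(B,s))$. If every context satisfied by $s$ kept its full weight, then $Q_B(s)\ge d\,h(B,s)$. Otherwise some satisfied $c$ lost weight, for one of two reasons.

- The total reduced weight reached $d$. Then $Q_B(s)\ge d$.
- The contexts near $c$, including $c$, have total reduced weight at least 1. Each such $c'$ has $\langle c',s\rangle\ge d/2$, so $Q_B(s)\ge d/4$.

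For the right inequality, fix $s$ and put $\beta=1/(2\sqrt d)$. Choose a fair sign $\sigma$, and then independent signs $\tilde s_j$ with means $\sigma\beta s_j$. Write $\Pr[c]$ for the probability that $\tilde s$ satisfies $c$. Then
$$\Pr[c]=2^{-d}(1-\beta^2)^{d/2}\cosh\big(\langle c,s\rangle\operatorname{artanh}\beta\big)\ge2^{-d}\cdot\frac34\Big(1+\frac{\langle c,s\rangle^2}{8d}\Big).$$
So $X=\sum_{c\in\mathcal C_B}\tilde w_c\mathbf 1[\tilde s\text{ satisfies }c]$ has $\mathbf EX\ge\frac3{32}2^{-d}Q_B(s)$.

If $c'$ is not near $c$, then it either contradicts $c$ or has more than $d/4$ variables outside $c$. Conditioning on $\sigma$ shows that $\Pr[c'\mid c]\le(3/4)^{d/4}$. If $\tilde w_c>0$, the contexts $c'\le c$ near $c$ have total reduced weight at most 1. Since $d(3/4)^{d/4}\le6$ for all $d$,
$$\mathbf EX^2\le2\sum_c\tilde w_c\Pr[c]\sum_{c'\le c}\tilde w_{c'}\Pr[c'\mid c]\le14\,\mathbf EX .$$
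We have $X\le h(B,\tilde s)$, and $\min(1,X)\ge X/7-(X/14)^2$ pointwise. Therefore
$$\mathbf E\min(1,h(B,\tilde s))\ge\frac{\mathbf EX}{14}\ge\frac{Q_B(s)}{150\cdot2^d}.$$
The distribution of $\tilde s$ does not depend on $B$. Summing with weights $p(B)$ proves (5). Taking the largest estimate over blocks and actions completes the algorithm. □

Biasing each variable by about $1/\sqrt d$ to gain a factor of $d$ is the idea behind the algorithm of Charikar, Makarychev, and Makarychev (2009) for $d$-ary constraints. Their theorem does not apply directly, since a term $\min(1,h(B,s))$ may depend on all the variables. The reduced weights are what handle the truncation.

## Other Approaches

Decision-theoretic regression (Boutilier, Dearden, & Goldszmidt 2000) and structural block splitting (Dean & Givan 1997; Givan, Dean, & Greig 2003) avoid testing. They refine a partition until the relevant fluents have constant distributions on each block, which is the sufficient half of the criterion in Theorem 4. For trees, necessity follows by a simple induction from the root. Lemma 3 gives it for all conjunctive partitions, in quantitative form. Work on explicitly listed models has concentrated on finding a small approximate quotient (Even-Dar & Mansour 2003; Kiefer & Tang 2021), since checking a given partition is then easy.

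Goldsmith and Sloan (2000) also state that exact homogeneity for general networks and partitions is $\mathrm{coNP}^{\mathrm{PP}}$-complete. We have not used that statement, and it appears to be too strong. After clearing denominators, the sum of all squared differences of block probabilities is a GapP function (Fenner, Fortnow, & Kurtz 1994). The exact problem asks whether this sum vanishes, so it lies in $\mathrm{C_=P}$.

One could instead learn the network and reason about the estimate. The use of samples that cover every context goes back to Kearns and Koller (1999). Their sample bounds assume a known graph and grow with the number of parameters, unlike the bound in Corollary 6.

The closest relatives of Lemma 3 are the estimates by Hellinger processes for filtered probability spaces (Jacod & Shiryaev 2003), and the approximate chain rules and subadditivity theorems for Hellinger distance (Jayram 2009; Daskalakis & Pan 2017; Foster *et al.* 2021). These rely on an order in which variables are revealed or generated. A tree partition supplies such an order, but a general conjunctive partition does not, and Lemma 2 takes its place.

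Two questions about total variation remain open. Theorems 7 and 8 place the worst ratio $\Delta_V/\alpha_V$, for fixed $d$, between unbounded and $O(\log(e/\alpha_V))$, and we do not know its true growth. We also do not know whether Theorem 7 extends to all conjunctive partitions.
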